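\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Sharp Constant for Recovering a Minimizer from Noisy Gradients
in High-Dimensional Convex Problems with the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex $L$-smooth functions that satisfy the Polyak--\L{}ojasiewicz
condition with a constant $\mu<L$, and whose gradient is known up to an additive
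error $\Delta$. Early stopping gives a point within $O(\Delta/\mu)$ of the solution
set, but the noise influences which solution is approached. We ask how accurately
one can recover a solution that is chosen, by any rule, independently of the noise.
Let the initial gap be bounded, let $\Delta\to0$, and let the dimension be at least
a fixed power of $1/\Delta$. We prove that the minimax error over all measurable
methods using only the inexact gradient is
\[
\Bigl(\frac1\mu-\frac1L+o(1)\Bigr)\Delta\ln\frac1\Delta .
\]
The lower bound allows any number of gradient evaluations. For the gradient method
with step $1/L$ and the stopping rule of Stonyakin, Kuruzov and Polyak, we show that
the exact constant is the strictly larger number $1/\bigl(L\ln\frac{L}{L-\mu}\bigr)$.
A variant that evaluates the gradient uphill from the current point comes arbitrarily
close to the optimal constant. The worst-case functions are built from a random
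multiscale embedding of a regular tree.

\medskip
\noindent\textbf{Keywords:} Polyak--\L{}ojasiewicz Condition $\cdot$ Inexact Gradient
$\cdot$ Stopping Rule $\cdot$ Lower Bound $\cdot$ Reproducibility

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 90C25 $\cdot$ 90C31 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

When a minimization problem has many solutions, errors in the gradient have two
effects. They limit the attainable value of the objective, and they push the
iterates along the solution set. This paper is about the second effect.

Let $f:\R^n\to\R$ be $L$-smooth, that is, let $\nabla f$ be $L$-Lipschitz in the
Euclidean norm. Suppose that $f$ satisfies the Polyak--\L{}ojasiewicz condition
(PL-condition) \cite{Polyak}
\begin{equation}\label{PL}
f(x)-f^*\le\frac1{2\mu}\|\nabla f(x)\|^2\qquad\forall x\in\R^n ,
\end{equation}
and let $X_*$ be its set of minimizers. It is known \cite{Karimi} that \eqref{PL} implies
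\begin{equation}\label{QG}
f(x)-f^*\ge\frac\mu2\dist^2(x,X_*),\qquad \|\nabla f(x)\|\ge\mu\dist(x,X_*).
\end{equation}
We call a vector field $g$ a \emph{$\Delta$-inexact gradient} of $f$ if
$\|g(x)-\nabla f(x)\|\le\Delta$ for all $x$. Stonyakin, Kuruzov and Polyak
\cite{SKP} studied the process
\begin{equation}\label{GD}
x_{k+1}=x_k-\frac1L\,g(x_k),\qquad\text{stopped as soon as }\ \|g(x_k)\|\le\sqrt6\,\Delta ,
\end{equation}
and obtained the following result, which does not need convexity.

\begin{theorem}[\cite{SKP}]
Let $\ell=\ln\frac{\mu(f(x_0)-f^*)}{6\Delta^2}>0$, and let $\widehat x$ be the output
of \eqref{GD} when at most $\lceil L\ell/\mu\rceil$ steps are allowed. Then
\begin{equation}\label{SKPbound}
f(\widehat x)-f^*\le\frac{7\Delta^2}{\mu},\qquad
\|\widehat x-x_0\|\le\frac{2\Delta}{\mu}\sqrt{1+\frac L\mu}\,\lceil\ell\rceil
+\frac{4\sqrt{L(f(x_0)-f^*)}}{\mu}.
\end{equation}
\end{theorem}

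The distance estimate has a term that is present without noise, and a term of order
$\Delta\ln(1/\Delta)$ that accounts for accumulated noise. Such accumulation does occur.
For $f(x)=\frac\mu2(x^{(1)})^2$ on $\R^2$ and the constant error $(0,\Delta)$, each step
of \eqref{GD} shifts the second coordinate by $\Delta/L$, and the number of steps is of
order $\ln(1/\Delta)$. On this example, however, another method could detect the flat
direction and undo the shift. We determine how much of the drift can be removed
for general convex functions.

\subsection{Statement of the problem}

For small $\Delta$, the quantity $\|\widehat x-x_0\|$ is dominated by the distance that
any method has to travel. To isolate the contribution of the noise, we compare the output
with a point that depends on $f$ but not on the errors.

Fix $L>\mu>0$, $\Gamma>0$ and a starting point $x_0$, and put
\[
\kappa=\frac L\mu,\qquad \Lambda=\frac{\mu\Gamma}{\Delta^2}.
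\]
Let $\mathcal F_n$ be the class of \emph{convex} $L$-smooth functions on $\R^n$ that satisfy
\eqref{PL} and $f(x_0)-f^*\le\Gamma$.

A \emph{target} is any map $S:\mathcal F_n\to\R^n$ with $f(S(f))-f^*\le7\Delta^2/\mu$.
It may be the minimizer nearest to $x_0$, the limit of the gradient flow, or the noise-free
output of any method with the accuracy in \eqref{SKPbound}.

A \emph{method} is any map $A$ that assigns a point of $\R^n$ to a vector field $g$. It may
depend on $L,\mu,\Gamma,\Delta,x_0$ and may read $g$ at all points. We only require that its
restriction to continuous fields be Borel measurable for locally uniform convergence.
This holds for every algorithm with measurable query, stopping and output rules.

The \emph{error} of the pair $(S,A)$ is the supremum of $\|A(g)-S(f)\|$ over all
$f\in\mathcal F_n$ and all $\Delta$-inexact gradients $g$ of $f$. Let $\mathcal R_n(\Delta)$
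be the infimum of the errors of all pairs. Our main result is
\begin{equation}\label{main}
\mathcal R_n(\Delta)=\Bigl(\frac1\mu-\frac1L+o(1)\Bigr)\frac\Delta2\ln\Lambda
\qquad(\Delta\to0,\ \ n\ge\Lambda^5).
\end{equation}
Note that $\frac12\ln\Lambda\sim\ln(1/\Delta)$. In all asymptotic notation, $L,\mu,\Gamma$ and
the auxiliary parameters $\alpha,\zeta$ introduced below are fixed. The estimates are uniform
in the dimension, the function and the noise.

Early stopping as a means of regularization goes back at least to \cite{Emelin}. Apart from
\cite{SKP}, the closest work is that of Ahn et al.\ \cite{Ahn} on reproducibility, continued in
\cite{Zhang}. For $\varepsilon$-accurate methods that stay in the span of the observed gradients,
the optimal distance between two runs is shown in \cite{Ahn} to be of order $\Delta/\varepsilon$
for smooth convex functions and $\min\{\Delta,\sqrt\varepsilon\}$ for smooth strongly convex ones,
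with the other parameters treated as constants. The class $\mathcal F_n$ lies between these two.
For it, strongly convex examples give a lower bound of order $\Delta$, and the nonexpansiveness
argument familiar from \cite{HRS} gives an upper bound of order $\Delta\ln(1/\Delta)$.

The choice among minimizers also arises in \cite{CP}, where uniform stability under the
PL-condition is proved by assuming that the minimizers selected for neighbouring problems
are compatible. In convex geometry, it is known that the best Lipschitz constant of a point
selection from convex bodies, in the Hausdorff metric, has order $\sqrt n$; see \cite{PY}.
That fact does not give \eqref{main}, because our method observes a whole vector field and
not only an approximate solution set.

Theorem~\ref{thmGD} finds the asymptotically exact error of process \eqref{GD}, which is larger
than \eqref{main}. Theorem~\ref{thmUp} describes a method that approaches \eqref{main}.
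Theorem~\ref{thmLow} is the matching lower bound, and its proof occupies Section~\ref{secLow}.

\section{The Approach and the Main Results}

In this section $f\in\mathcal F_n$ and $f^*=0$. We use the standard fact
\cite[Theorem 2.1.5]{Nesterov} that a differentiable function is convex and $L$-smooth
if and only if
\begin{equation}\label{coco}
\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\frac1L\|\nabla f(x)-\nabla f(x')\|^2
\qquad\forall x,x'.
\end{equation}
In particular, the map $x\mapsto x-\frac1L\nabla f(x)$ is nonexpansive.

\subsection{The gradient method with a constant step}

For $0<\beta<1/L$, consider the sup-convolution \cite{LL}
\[
f^\beta(y)=\max_x\Bigl\{f(x)-\frac1{2\beta}\|x-y\|^2\Bigr\}\ \ge f(y).
\]
The expression in braces is strongly concave. Its maximizer is the unique $x$ with
$y=x-\beta\nabla f(x)$, and the envelope theorem gives
\begin{equation}\label{env}
f^\beta(y)=f(x)-\frac\beta2\|\nabla f(x)\|^2,\qquad
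\nabla f^\beta(y)=\nabla f(x),\qquad
\partial_\beta f^\beta(y)=\frac12\|\nabla f(x)\|^2 .
\end{equation}
Thus $f^\beta$ has the same minimizers and minimal value as $f$. From \eqref{coco} and \eqref{PL}
we see that $f^\beta$ is convex, $L_\beta$-smooth and satisfies the PL-condition with
constant $\mu_\beta$, where
\begin{equation}\label{shift}
\frac1{L_\beta}=\frac1L-\beta,\qquad\frac1{\mu_\beta}=\frac1\mu-\beta .
\end{equation}
By this PL-condition and \eqref{env}, the quantity $(1-\beta\mu)f^\beta(y)$ is nondecreasing
in $\beta$. Hence $f(y)\le(1-\beta\mu)f^\beta(y)\le(1-\beta\mu)^2f(x)$. Letting $\beta\to1/L$
with $x$ fixed, we get
\begin{equation}\label{rate}
f\Bigl(x-\frac1L\nabla f(x)\Bigr)\le\Bigl(1-\frac1\kappa\Bigr)^2f(x).
\end{equation}
This sharp rate is known \cite{Exact}. The device of differentiating an envelope in its
parameter was used for the proximal point method in \cite{CCSW}.

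By \eqref{rate}, the steps of the exact gradient method started at $x$ decrease geometrically,
so it converges to a minimizer $\pi(x)$. The map $\pi$ is nonexpansive and fixes $X_*$ pointwise.
Therefore
\begin{equation}\label{pi}
\|x-\pi(x)\|\le2\dist(x,X_*).
\end{equation}

Now consider process \eqref{GD}, with no limit on the number of steps. Smoothness gives, as in
\cite{SKP},
\[
f(x_{k+1})\le f(x_k)-\frac1{2L}\bigl(\|\nabla f(x_k)\|^2-\Delta^2\bigr).
\]
If the process does not stop at $x_k$, then $\|\nabla f(x_k)\|^2>(\sqrt6-1)^2\Delta^2>2\Delta^2$, and so
\[
\|\nabla f(x_k)\|^2-\Delta^2\ge\frac14\|\nabla f(x_k)\|^2+\frac{\Delta^2}2
\ge\frac\mu2\Bigl(f(x_k)+\frac{\Delta^2}\mu\Bigr).
\]
Each step therefore multiplies $f+\Delta^2/\mu$ by at most $1-1/(4\kappa)$. Since
$f\le\frac L2\dist^2(\cdot,X_*)$, after visiting a point $x$ the process makes at most
\begin{equation}\label{finish}
4\kappa\ln\Bigl(1+\frac{\mu L\dist^2(x,X_*)}{2\Delta^2}\Bigr)
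\end{equation}
further steps. Its output $\widehat x=x_N$ satisfies $\|\nabla f(\widehat x)\|\le(1+\sqrt6)\Delta$.
Consequently $f(\widehat x)\le7\Delta^2/\mu$ and, by \eqref{QG} and \eqref{pi},
$\|\widehat x-\pi(\widehat x)\|\le7\Delta/\mu$.

Put $N_0=\bigl\lceil\ln\Lambda\big/\bigl(2\ln\frac\kappa{\kappa-1}\bigr)\bigr\rceil$. By \eqref{rate}
and \eqref{QG}, the exact method is within $\sqrt2\Delta/\mu$ of $X_*$ after $N_0$ steps.
If $N\ge N_0$, nonexpansiveness gives $\dist(x_{N_0},X_*)\le\sqrt2\Delta/\mu+N_0\Delta/L$.
So \eqref{finish} yields $N\le N_0+O(\ln\ln\Lambda)$. An exact step does not change $\pi$, hence
$\|\pi(x_{k+1})-\pi(x_k)\|\le\Delta/L$ and
\[
\|\widehat x-\pi(x_0)\|\le\frac{N\Delta}L+\frac{7\Delta}\mu .
\]

For the opposite direction, let $n\ge2$ and translate the coordinates so that
$x_0^{(1)}=\sqrt{2\Gamma/\mu}$. Take $f(x)=\frac\mu2(x^{(1)})^2$ and $g_\pm=\nabla f\pm\Delta e_2$.
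Both runs stop at the first $N$ with $2\Lambda(1-1/\kappa)^{2N}\le5$, so $N=N_0+O(1)$.
Their outputs are $2N\Delta/L$ apart, and one of them is at least $N\Delta/L$ from any given
point. We have proved the following.

\begin{theorem}\label{thmGD}
For every $f\in\mathcal F_n$ and every $\Delta$-inexact gradient, the output of \eqref{GD} satisfies
\[
\|\widehat x-\pi(x_0)\|\le\frac{1}{L\ln\frac{\kappa}{\kappa-1}}\cdot\frac\Delta2\ln\Lambda
+O(\Delta\ln\ln\Lambda).
\]
For $n\ge2$ and any target, the error of \eqref{GD} is at least the first term minus $O(\Delta)$.
\end{theorem}

\subsection{A variant with the gradient taken uphill}

Formula \eqref{shift} shows that $f^\beta$ has a better PL constant than $f$. Moreover,
$\nabla f^\beta(y)$ is the fixed point of the contraction $p\mapsto\nabla f(y+\beta p)$.
Algorithm~\ref{alg} uses this contraction to apply the gradient method to $f^\beta$.
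Evaluating the gradient after an ascent step is also the idea of sharpness-aware
minimization \cite{SAM}, where it serves a different purpose.

\begin{algorithm}[ht]
\caption{Gradient method with uphill evaluations.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $L$, $\mu$, $\Gamma$, $\Delta$ and $\alpha\in(0,1)$.
\STATE Set $\tau=\alpha/L$, $\beta=(1-\alpha)/L$, $y_0=x_0$ and
$N=\bigl\lceil\frac{1}{2\tau\mu_\beta}\ln\frac{\kappa\Lambda}{\alpha^2}\bigr\rceil$.
\FOR{$k=0,\dots,N-1$}
\STATE Starting from $p_0=0$, compute $p_{i+1}=g(y_k+\beta p_i)$ until
$\|p_{i+1}-p_i\|\le3\Delta/\alpha$.
\STATE Set $y_{k+1}=y_k-\tau p_{i+1}$.
\ENDFOR
\RETURN the output $\widehat x$ of process \eqref{GD} started at $y_N$.
\end{algorithmic}
\end{algorithm}

The differences $d_i=\|p_{i+1}-p_i\|$ satisfy $d_{i+1}\le(1-\alpha)d_i+2\Delta$. Thus
\begin{equation}\label{inner}
d_i\le(1-\alpha)^i\|g(y_k)\|+2\Delta/\alpha,
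\end{equation}
and the inner loop terminates. At termination put $x=y_k+\beta p_i$ and
$\bar y=x-\beta\nabla f(x)$. By \eqref{env},
\[
\|p_{i+1}-\nabla f^\beta(\bar y)\|\le\Delta,\qquad
\|\bar y-y_k\|=\beta\|p_i-\nabla f(x)\|\le\varrho:=\frac{4\Delta}{\alpha L}.
\]
So we obtain a $\Delta$-inexact gradient of $f^\beta$ at a slightly wrong point. The key fact is
that the errors in position accumulate only like a square root.

Let $z_0=x_0$ and $z_{k+1}=z_k-\tau\nabla f^\beta(z_k)$. This is the exact gradient method for
$f^\beta$ with step $1/L_\beta=\tau$. Put $h=\nabla f^\beta(\bar y)-\nabla f^\beta(z_k)$. By \eqref{coco}
for $f^\beta$, we have $\langle h,y_k-z_k\rangle\ge\tau\|h\|^2-\varrho\|h\|$. Hence
\[
\|y_k-z_k-\tau h\|^2\le\|y_k-z_k\|^2-\tau^2\|h\|^2+2\tau\varrho\|h\|\le\|y_k-z_k\|^2+\varrho^2 .
\]
It follows that $\|y_{k+1}-z_{k+1}\|\le\sqrt{\|y_k-z_k\|^2+\varrho^2}+\tau\Delta$, and by induction
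\begin{equation}\label{track}
\|y_k-z_k\|\le k\tau\Delta+\varrho\sqrt k .
\end{equation}

The fixed point equation gives $\|\nabla f^\beta(x_0)\|\le\|\nabla f(x_0)\|/\alpha\le\sqrt{2L\Gamma}/\alpha$,
so $f^\beta(x_0)\le\kappa\Gamma/\alpha^2$. Applying \eqref{rate} to $f^\beta$, we find
\[
f(z_N)\le f^\beta(z_N)\le e^{-2N\tau\mu_\beta}f^\beta(x_0)\le\Delta^2/\mu .
\]
By \eqref{QG} and by \eqref{pi} for $f^\beta$, the point $z_N$ is within $O(\Delta)$ of the minimizer
$z_\infty=\lim z_k$. By \eqref{track} and \eqref{finish}, the last line of the algorithm takes
$O(\ln\ln\Lambda)$ steps. Each of them increases the distance to $z_\infty$ by at most $\Delta/L$.

Finally, $\dist(z_k,X_*)\le\dist(x_0,X_*)\le\sqrt{2\Gamma/\mu}$. Together with \eqref{track} this gives
$\|g(y_k)\|=O(\Delta\sqrt\Lambda)$. By \eqref{inner}, each inner loop uses $O(\ln\Lambda)$ evaluations.
This proves the next theorem.

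\begin{theorem}\label{thmUp}
Fix $\alpha\in(0,1)$. Every $f\in\mathcal F_n$ has a minimizer $z_\infty$, independent of $\Delta$ and
of the noise, with the following property. For every $\Delta$-inexact gradient,
Algorithm~\ref{alg} makes $O(\ln^2\Lambda)$ evaluations and returns a point with
$f(\widehat x)-f^*\le7\Delta^2/\mu$ and
\[
\|\widehat x-z_\infty\|\le\Bigl(\frac1\mu-\frac{1-\alpha}L\Bigr)\frac\Delta2\ln\Lambda
+O\bigl(\Delta\sqrt{\ln\Lambda}\bigr).
\]
\end{theorem}

\subsection{A lower bound for all methods}

No further improvement of the constant is possible in high dimension.

\begin{theorem}\label{thmLow}
Let $L>\mu>0$, $\Gamma>0$ and $\varepsilon>0$. For all sufficiently small $\Delta$ and all
$n\ge\Lambda^5$ the following holds. For every target $S$ and every measurable method $A$,
there are $f\in\mathcal F_n$ and a $\Delta$-inexact gradient $g$ of $f$ such that
\[
\|A(g)-S(f)\|\ge(1-\varepsilon)\Bigl(\frac1\mu-\frac1L\Bigr)\frac\Delta2\ln\Lambda .
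\]
The field $g$ can be taken to be the exact gradient of a convex $L$-smooth function.
\end{theorem}

Since $\alpha$ and $\varepsilon$ are arbitrary, Theorems~\ref{thmUp} and~\ref{thmLow} give \eqref{main}.

\begin{remark}
The ratio of the optimal constant to the constant of process \eqref{GD} is
$(\kappa-1)\ln\frac\kappa{\kappa-1}<1$. It is about $0.24$, $0.69$ and $0.95$ for $\kappa=1.1$, $2$ and $10$.
It tends to $0$ as $\kappa\to1$ and to $1$ as $\kappa\to\infty$. Thus the method of \cite{SKP} is almost
optimal for ill-conditioned convex problems, and can be improved by an arbitrarily large factor
as $\kappa$ approaches $1$.
\end{remark}

\begin{remark}
Suppose that a method has accuracy $7\Delta^2/\mu$ when it is given exact gradients. Taking
$S(f)=A(\nabla f)$, we see that Theorem~\ref{thmLow} bounds from below the worst-case distance between
its noisy and noise-free runs. The lower bound also holds for the non-convex class of \cite{SKP},
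which contains $\mathcal F_n$. Our upper bounds do use convexity.
\end{remark}

\begin{remark}
Randomization does not help. Let $A$, and even $S$, depend on a common random seed in a jointly
measurable way, and measure the error in expectation. The functions constructed below have
bounded convex sublevel sets. On them, averaging over the seed gives a deterministic pair whose
error is no larger.
\end{remark}

Some growth of the dimension is necessary in Theorem~\ref{thmLow}. The following consequence of the
classical Steiner point construction is proved in Appendix~\ref{appSteiner}.

\begin{proposition}\label{propSteiner}
For all $n$ and $\Delta>0$ we have $\mathcal R_n(\Delta)\le12\sqrt n\,\Delta/\mu$.
\end{proposition}

\section{The Worst-Case Functions}\label{secLow}

We attach a function $f_u$ and a point of $\R^n$ to every vertex $u$ of a regular tree. The gradients
of adjacent functions differ by at most $2\Delta$, so their average is an inexact gradient of both.
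The points attached to adjacent vertices are nevertheless of order $\Delta\ln\Lambda$ apart.
We show that every target must, on average, move as far as these points do when an edge is crossed.
The embedding is random, and its law is invariant under the symmetries of the tree. This gives
a meaning to averaging over edges.

Averaging over the edges of a reversible Markov chain is a familiar obstruction in Lipschitz
extension theory \cite{Ball}. We also use the classical kernels $e^{-\omega d}$ on trees \cite{Haagerup},
random projections \cite{JL} and the Moreau envelope \cite{Moreau}. Throughout this section,
$x_0=0$ and $\Delta$ is sufficiently small.

\subsection{The choice of scales}

Fix $\zeta\in(0,1/10]$ and put
\begin{equation}\label{params}
b=\Bigl(\frac{1+7\zeta}{1-\zeta}\Bigr)^2,\qquad
\lambda=\frac{2b}{\kappa-1},\qquad
\sigma=\frac{\sqrt2\,\Delta}{(1+\zeta)L\lambda},\qquad
T=\frac{\Gamma}{L\lambda\sigma^2}.
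\end{equation}
Then $T$ is a constant multiple of $\Lambda$. Let $m$ be the largest integer with
$m^{10}(1-\zeta)^{-m}\le T$. For $0\le k\le m$, put
\[
\omega_k=\frac{(1-\zeta)^{-k}}{T}\le m^{-10}.
\]
Define positive numbers $w_k$, $K_k$ and $c_k$ by
\[
w_0=K_0=\frac{\zeta^4}2,\qquad
w_k^2=\min\{\zeta^4K_{k-1}^2,\ 2\zeta K_{k-1}\},\qquad
K_k^2=K_{k-1}^2+w_k^2,\qquad
c_k=\frac{w_k}{\sqrt{\omega_k}} .
\]
For $k\ge1$ the definition gives
\begin{equation}\label{slow}
K_k^2\le(1+\zeta^4)K_{k-1}^2,\qquad w_{k+1}^2\le(1+\zeta^4)w_k^2,\qquad K_k\le K_{k-1}+\zeta .
\end{equation}
The sequence $K_k$ grows geometrically until the second entry of the minimum takes over, and then
$K_k-K_{k-1}\to\zeta$. Writing $K=K_m$, we obtain
\begin{equation}\label{Kasym}
K\le\frac m2,\qquad K=(1+o(1))\frac{\zeta}{-\ln(1-\zeta)}\ln\Lambda .
\end{equation}
Since $w_1^2\le\zeta^4w_0^2$ and $(1+\zeta^4)(1-\zeta)\le1-\zeta/2$, summing a geometric series gives
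\begin{equation}\label{csum}
\sum_{k=0}^mc_k^2\le2w_0^2T\le T .
\end{equation}

For a random variable $t$ with values in $[0,\infty]$, define the numbers
\[
a_k(t)=\E e^{-\omega_kt},\qquad r_k(t)=\frac{1-a_k(t)}{\omega_k},\qquad
\Phi(t)=\Bigl(\sum_{k=0}^mw_k^2r_k(t)^2\Bigr)^{1/2}.
\]
By \eqref{csum}, $\Phi(t)^2\le T\sum_k c_k^2\le T^2$. The next lemma supplies the sharp PL constant.
It is proved in Appendix~\ref{appDescent}.

\begin{lemma}\label{lemDescent}
For every such $t$ there is a random variable $t'\ge0$ with
\[
\Phi(t')\le(1-\zeta+\zeta^2)\Phi(t),\qquad
\sum_{k=0}^mc_k^2\bigl(a_k(t')-a_k(t)\bigr)^2\le\zeta^2(1+6\zeta)^2\,\Phi(t).
\]
\end{lemma}

\subsection{An embedding of the regular tree}

Let $V$ be the vertex set of the infinite $m$-regular tree and $d$ its graph distance. We write
$\tilde u\sim u$ for adjacent vertices. Let $H$ be a Hilbert space with an orthonormal basis
$e_{k,v}$, where $0\le k\le m$ and $v\in V$. Choose a root $o$, denote the parent of $v\ne o$ by $v^-$, and set
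\[
Y_k(o)=e_{k,o},\qquad Y_k(v)=e^{-\omega_k}Y_k(v^-)+\sqrt{1-e^{-2\omega_k}}\;e_{k,v}.
\]
Vectors with different $k$ are orthogonal, and by induction
$\langle Y_k(u),Y_k(v)\rangle=e^{-\omega_kd(u,v)}$. For $s\in[0,\infty]$ put
\[
\gamma(v,s)=\sum_{k=0}^mc_ke^{-\omega_ks}\,Y_k(v).
\]

Let $\mathcal M$ be the convex set of probability measures $\nu$ on $V\times[0,\infty]$ for which the
moments $M_u(\nu)=\int d(u,v)\,d\nu(v,s)$ are finite. Put $y(\nu)=\int\gamma\,d\nu$. By \eqref{csum},
$\|y(\nu)\|^2\le T$. Let $t_{u,\nu}$ be the random variable $s+d(u,v)$, where $(v,s)$ has law $\nu$. Then
\begin{equation}\label{radial}
\langle y(\nu),Y_k(u)\rangle=c_k\,a_k(t_{u,\nu}).
\end{equation}

Let $\Pi_{u,j}$ be the orthogonal projection onto the span of all $Y_k(v)$ with $d(u,v)\le j$.
With $D=m^6$, define
\[
Q_u=I-\frac1D\sum_{j=1}^D\Pi_{u,j},\qquad q_u(\nu)=\langle Q_uy(\nu),y(\nu)\rangle\in[0,T].
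\]
We measure the deviation of $\nu$ from the point mass at $(u,0)$ by the vector
\[
W_u(\nu)=\Bigl(w_0r_0(t_{u,\nu}),\ \dots,\ w_mr_m(t_{u,\nu}),\ \ m\,q_u(\nu),\ \ \frac{M_u(\nu)}m\Bigr)
\in\R^{m+3}.
\]
Its coordinates are nonnegative convex functions of $\nu$. Its first $m+2$ coordinates form a vector
of norm at most $2mT$.

The next lemma shows that $q_u$ controls the directions orthogonal to the vectors $Y_k(u)$, while
changing very little across an edge.

\begin{lemma}\label{lemTree}
Let $\tilde u\sim u$ and $E=W_u-W_{\tilde u}$. For all $\nu,\nu'\in\mathcal M$:
\begin{enumerate}
\item[(a)] $\|y(\nu)-\Pi_{u,0}\,y(\nu)\|^2\le q_u(\nu)+m^8$;
\item[(b)] $\|E(\nu)\|\le2m^3$, and the last coordinate of $E(\nu)$ has modulus at most $1/m$;
\item[(c)] the first $m+2$ coordinates of $E(\nu)-E(\nu')$ form a vector of norm at most
$(\sqrt2+2/m)\|y(\nu)-y(\nu')\|$.
\end{enumerate}
\end{lemma}

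\begin{proof}
Let $\Pi=\Pi_{u,D+1}-\Pi_{u,0}$. Given $v$, let $v'$ be the nearest vertex to $v$ in the ball of
radius $D+1$ about $u$. Every path from $v$ to this ball passes through $v'$. Comparing inner products,
we get $\Pi_{u,D+1}Y_k(v)=e^{-\omega_kd(v,v')}Y_k(v')$. Hence
\[
\|\Pi Y_k(v)\|^2\le1-e^{-2\omega_kd(u,v')}\le2(D+1)\omega_k .
\]
Thus $\|\Pi\gamma(v,s)\|^2\le2(D+1)K^2\le m^8$, and by convexity
\begin{equation}\label{middle}
\|\Pi y(\nu)\|\le m^4 .
\end{equation}
Since $Q_u\succeq I-\Pi_{u,D+1}$, this proves (a).

The inclusions between balls give $\Pi_{u,j-1}\preceq\Pi_{\tilde u,j}\preceq\Pi_{u,j+1}$. Summing over $j$,
we see that $J=Q_u-Q_{\tilde u}$ satisfies $-\Pi/D\preceq J\preceq\Pi/D$. Therefore $J=\Pi J\Pi$ and
$\|J\|\le1/D$. By \eqref{middle},
\[
|q_u(\nu)-q_{\tilde u}(\nu)|\le m^2,\qquad\|Jy(\nu)\|\le m^{-2}.
\]
Replacing $u$ by $\tilde u$ changes $M_u$ by at most $1$. It also changes each $r_k(t_{u,\nu})$ by at most $1$,
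since $t\mapsto(1-e^{-\omega t})/\omega$ is $1$-Lipschitz. So $\|E(\nu)\|\le K+m^3+1/m$, which proves (b).

By \eqref{radial}, coordinate $k\le m$ of $E(\nu)$ is the inner product of $y(\nu)$ with
$(Y_k(\tilde u)-Y_k(u))/\sqrt{\omega_k}$. These vectors are orthogonal and have norm at most $\sqrt2$.
For the next coordinate, with $y=y(\nu)$ and $y'=y(\nu')$,
\[
m\,|\langle Jy,y\rangle-\langle Jy',y'\rangle|=m\,|\langle J(y+y'),y-y'\rangle|\le\frac2m\|y-y'\|.
\]
This proves (c).
\end{proof}

The inequality that forces the target to move is the following.

\begin{lemma}\label{lemOut}
For all $u\in V$ and $\nu\in\mathcal M$,
\[
\frac1m\sum_{\tilde u\sim u}\langle y(\nu),\gamma(u,0)-\gamma(\tilde u,0)\rangle
\ge\Bigl(1-\frac3m\Bigr)\bigl(K^2-m^{-10}K\|W_u(\nu)\|\bigr).
\]
\end{lemma}

\begin{proof}
For any $v$, at most one neighbour of $u$ is closer to $v$ than $u$ is, and the others are farther by $1$.
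For $0<\omega\le1/m$,
\[
1-\frac{m-1}me^{-\omega}-\frac1me^{\omega}\ge\omega\Bigl(1-\frac2m-\omega\Bigr)\ge\omega\Bigl(1-\frac3m\Bigr).
\]
So the left-hand side is at least $(1-3/m)\sum_kw_k^2a_k(t_{u,\nu})$. Substitute $a_k=1-\omega_kr_k$ and
use $\omega_k\le m^{-10}$ together with $\sum_kw_k^2r_k\le K\Phi(t_{u,\nu})\le K\|W_u(\nu)\|$.
\end{proof}

\subsection{Reduction of the dimension}

Let $Pe_{k,v}$ be independent Gaussian vectors in $\R^n$ with mean zero and covariance $I/n$.
Extend $P$ linearly to finite combinations of the basis vectors. The covariances of the Gaussian array
$(PY_k(v))_{k,v}$ depend on the vertices only through their distances. Its law is therefore
invariant under automorphisms of the tree.

Put $\eta=1/(m^3T)$ and $\eta_0=\eta/((m+1)T)$. Let $\mathcal E_u$ be the event that, for all $k,k',v,v'$,
\[
\bigl|\langle PY_k(v),PY_{k'}(v')\rangle-\langle Y_k(v),Y_{k'}(v')\rangle\bigr|
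\le\eta_0\bigl(1+d(u,v)+d(u,v')\bigr).
\]
We use the standard bound $\Pr\{|\chi_n^2/n-1|>s\}\le2e^{-n\min\{s,s^2\}/8}$ for $s>0$
\cite[Section 2.1.3]{Wainwright}. By polarization, a single one of the above inequalities fails with
probability at most $4e^{-a(1+d(u,v)+d(u,v'))}$, where $a=n\eta_0^2/8$. Since $n\ge\Lambda^5$ and $m=O(\ln T)$,
we have $a\ge\sqrt T$. At most $m^j$ vertices lie at distance $j$ from $u$. Hence
\begin{equation}\label{prob}
1-\Pr(\mathcal E_u)\le4(m+1)^2e^{-a}\Bigl(\sum_{j\ge0}m^je^{-aj}\Bigr)^2\le16(m+1)^2e^{-\sqrt T}.
\end{equation}

By \eqref{csum}, $(\sum_kc_k)^2\le(m+1)T$. On $\mathcal E_u$ this gives
$\|P\gamma(v,s)\|^2\le T+\eta(1+2d(u,v))$, so the vector
\[
z(\nu)=\int P\gamma(v,s)\,d\nu(v,s)\in\R^n
\]
is defined for every $\nu\in\mathcal M$. On the same event, integration yields
\begin{align}
\bigl|\langle z(\nu),z(\nu')\rangle-\langle y(\nu),y(\nu')\rangle\bigr|
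&\le\eta\bigl(1+M_u(\nu)+M_u(\nu')\bigr),\label{JL1}\\
\bigl|\|z(\nu)-z(\nu')\|^2-\|y(\nu)-y(\nu')\|^2\bigr|
&\le4\eta\bigl(1+M_u(\nu)+M_u(\nu')\bigr).\label{JL2}
\end{align}

\subsection{The functions and their properties}

Let $B=m^{10}$ and $\psi(s)=(\sqrt s-\sqrt B)_+^2$. Define $G(W)=\psi(\|W\|)$ on $\R^{m+3}$.
The derivative $\psi'(s)=(1-\sqrt{B/s})_+$ is nondecreasing and $\frac1{2B}$-Lipschitz, and
$\psi'(s)\le\min\{1,s/B\}$. Thus $G$ is convex and $\frac1B$-smooth, and $\|\nabla G\|\le1$.
On $\mathcal E_u$ put
\begin{equation}\label{defF}
F_u(x)=\min_{\nu\in\mathcal M}\Bigl\{G(W_u(\nu))+\frac1{2\lambda}\|x-z(\nu)\|^2\Bigr\},\qquad
f_u(x)=L\lambda\sigma^2F_u(x/\sigma).
\end{equation}

The minimum is attained. Indeed, a bound on $G(W_u(\nu))$ bounds $M_u(\nu)$, and each set
$\{M_u\le C\}$ is weakly compact. On such a set $M_u$ is lower semicontinuous, while $y$ and $z$ are
continuous, because their integrands grow sublinearly in $d(u,v)$. The same growth bound shows that
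$F_u(x)$ is the infimum over the countably many finitely supported $\nu$ with rational data.
Hence $F_u$ and its gradient depend measurably on $P$.

The function $G(W_u(\nu))$ is convex in $\nu$, and $z$ is affine. So $F_u$ is the Moreau envelope of a
closed convex function. It is convex and $\frac1\lambda$-smooth, and
\[
p:=\nabla F_u(x)=\frac{x-z(\nu)}\lambda
\]
for any minimizer $\nu$ in \eqref{defF}. The minimal value of $F_u$ is $0$, attained at $P\gamma(u,0)$.

We need an optimality condition. Put $\xi=\nabla G(W_u(\nu))$. The coordinates of $W_u$ are nonnegative
and convex, so for $\nu'\in\mathcal M$ and $0\le s\le1$,
\[
G\bigl(W_u((1-s)\nu+s\nu')\bigr)\le G\bigl((1-s)W_u(\nu)+sW_u(\nu')\bigr).
\]
Substituting this into \eqref{defF} and differentiating at $s=0$ gives
\begin{equation}\label{opt}
\langle p,z(\nu')-z(\nu)\rangle\le\langle\xi,W_u(\nu')-W_u(\nu)\rangle\qquad\forall\nu'\in\mathcal M .
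\end{equation}

\begin{lemma}\label{lemClass}
On $\mathcal E_u$, the function $f_u$ belongs to $\mathcal F_n$.
\end{lemma}

\begin{proof}
It is convex and $L$-smooth. The point mass at $(u,\infty)$ has $z=0$, $q_u=0$ and $M_u=0$. It gives
$F_u(0)\le T$, that is, $f_u(0)\le\Gamma$.

Fix $x$, and let $\nu,p,\xi$ be as above. Put $\Theta=\|W_u(\nu)\|$. We claim that
\begin{equation}\label{claim}
\psi(\Theta)\le b\|p\|^2 .
\end{equation}
We may assume $\Theta>B$. Apply Lemma~\ref{lemDescent} to $t=t_{u,\nu}$, and let $\nu'$ be the law of $(u,t')$.
Then $y(\nu')$ lies in the range of $\Pi_{u,0}$, and $q_u(\nu')=M_u(\nu')=0$. Hence
\[
\|W_u(\nu')\|=\Phi(t')\le(1-\zeta+\zeta^2)\Theta .
\]
By Pythagoras' theorem, \eqref{radial}, Lemma~\ref{lemTree}(a) and \eqref{JL2},
\[
\|z(\nu)-z(\nu')\|^2\le\zeta^2(1+6\zeta)^2\Theta+q_u(\nu)+m^8+4\eta(1+M_u(\nu))
\le\zeta^2(1+7\zeta)^2\Theta .
\]
The last step holds for small $\Delta$, because $q_u(\nu)\le\Theta/m$, $m^8\le\Theta/m^2$ and $M_u(\nu)\le m\Theta$.
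Since $\xi=\psi'(\Theta)W_u(\nu)/\Theta$, inequality \eqref{opt} now gives
\[
\zeta(1+7\zeta)\sqrt\Theta\,\|p\|\ge\psi'(\Theta)\bigl(\Theta-\|W_u(\nu')\|\bigr)
\ge\zeta(1-\zeta)\,\psi'(\Theta)\,\Theta .
\]
As $\psi'(\Theta)\sqrt\Theta=\sqrt{\psi(\Theta)}$, this is \eqref{claim}. Therefore
$F_u(x)\le(b+\lambda/2)\|p\|^2=\frac{\kappa\lambda}2\|p\|^2$, which is \eqref{PL} for $f_u$.
\end{proof}

\begin{lemma}\label{lemClose}
If $\tilde u\sim u$, then on $\mathcal E_u\cap\mathcal E_{\tilde u}$ we have
$\|\nabla f_u(x)-\nabla f_{\tilde u}(x)\|\le2\Delta$ for all $x\in\R^n$.
\end{lemma}

\begin{proof}
Let $\nu,p,\xi$ and $\tilde\nu,\tilde p,\tilde\xi$ correspond to $F_u$ and $F_{\tilde u}$ at the same point.
By symmetry, assume $M_u(\nu)\ge M_{\tilde u}(\tilde\nu)$. Add \eqref{opt} for $u$, tested at $\tilde\nu$, to
\eqref{opt} for $\tilde u$, tested at $\nu$. Since $z(\tilde\nu)-z(\nu)=\lambda(p-\tilde p)$, we obtain, with
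$E=W_u-W_{\tilde u}$,
\[
\lambda\|p-\tilde p\|^2\le
-\langle\xi-\tilde\xi,\,W_u(\nu)-W_{\tilde u}(\tilde\nu)\rangle
+\langle\xi-\tilde\xi,\,E(\nu)\rangle
+\langle\xi,\,E(\tilde\nu)-E(\nu)\rangle .
\]
By \eqref{coco} for $G$ and Lemma~\ref{lemTree}(b), the first two terms sum to at most
\[
-B\|\xi-\tilde\xi\|^2+2m^3\|\xi-\tilde\xi\|\le m^{-4}.
\]

Let $\theta\le1$ be the norm of the first $m+2$ coordinates of $\xi$. By Lemma~\ref{lemTree}(b) and (c),
the third term is at most
\[
(\sqrt2+2/m)\,\theta\,\|y(\nu)-y(\tilde\nu)\|+2/m .
\]
We have $\theta\|W_u(\nu)\|\le2mT$ and $M_u(\nu)\le m\|W_u(\nu)\|$. Hence $\theta M_u(\nu)\le2m^2T$.
Also $M_u(\tilde\nu)\le M_u(\nu)+1$. So \eqref{JL2} gives
\[
\theta^2\|y(\nu)-y(\tilde\nu)\|^2\le\lambda^2\|p-\tilde p\|^2+8\eta(1+2m^2T)
=\lambda^2\|p-\tilde p\|^2+O(1/m).
\]
Altogether, uniformly in the point,
\[
\lambda\|p-\tilde p\|^2\le(\sqrt2+2/m)\,\lambda\|p-\tilde p\|+O(m^{-1/2}).
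\]
Since $\lambda$ is fixed, $\|p-\tilde p\|\le\sqrt2(1+\zeta)$ for small $\Delta$. Multiplication by $L\lambda\sigma$
finishes the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thmLow}}

Fix a target $S$ and a method $A$. Let $\sigma\rho$ be the supremum of $\|A(g)-S(f)\|$ over
$f\in\mathcal F_n$ and those $\Delta$-inexact gradients $g$ that are gradients of convex $L$-smooth functions.
We show that
\begin{equation}\label{goal}
\rho\ge(1-o(1))\frac K{\sqrt2},
\end{equation}
uniformly in $S$ and $A$. We may assume $\rho\le K$.

Fix $u\in V$. On $\mathcal E_u$, put $x_u=S(f_u)/\sigma$, and let $\nu$ attain the minimum in \eqref{defF}
at $x_u$. By the definition of a target and \eqref{params}, $F_u(x_u)=O(1)$. Therefore
\[
\|x_u-z(\nu)\|=O(1),\qquad\|W_u(\nu)\|\le2m^{10},\qquad M_u(\nu)\le2m^{11}.
\]
In particular, $\eta M_u(\nu)=o(1)$, and $\|x_u\|=O(\sqrt T)$ by \eqref{JL1}.

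For $\tilde u\sim u$, let $h_{u\tilde u}=P\gamma(u,0)-P\gamma(\tilde u,0)$. Since
$\|\gamma(u,0)-\gamma(\tilde u,0)\|^2\le2K^2$, inequality \eqref{JL2} gives
$\|h_{u\tilde u}\|\le(\sqrt2+o(1))K$. By Lemma~\ref{lemOut} and \eqref{JL1},
\begin{equation}\label{push}
\frac1m\sum_{\tilde u\sim u}\langle x_u,h_{u\tilde u}\rangle\ge K^2-O(K)\qquad\text{on }\mathcal E_u .
\end{equation}

On $\mathcal E_u\cap\mathcal E_{\tilde u}$, the field $g_{u\tilde u}=\frac12(\nabla f_u+\nabla f_{\tilde u})$ is the
gradient of a convex $L$-smooth function. By Lemma~\ref{lemClose}, it is a $\Delta$-inexact gradient of $f_u$.
Hence $\|A(g_{u\tilde u})/\sigma-x_u\|\le\rho$. Define
\[
Z_{u\tilde u}=\langle A(g_{u\tilde u})/\sigma,\ h_{u\tilde u}\rangle
\]
on this event, and $Z_{u\tilde u}=0$ outside it. This is a measurable function of $P$, and
$|Z_{u\tilde u}|=O(m\sqrt T)$.

Take an automorphism of the tree that exchanges $u$ and $\tilde u$, and relabel the array $(PY_k(v))$
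accordingly. The law of the array is unchanged. The relabelling exchanges $\mathcal E_u$ with
$\mathcal E_{\tilde u}$ and $f_u$ with $f_{\tilde u}$. It therefore preserves $g_{u\tilde u}$ and changes the sign of
$h_{u\tilde u}$. Consequently
\[
\E Z_{u\tilde u}=0 .
\]
On the other hand, suppose that $\mathcal E_u$ and all $\mathcal E_{\tilde u}$ with $\tilde u\sim u$ occur. Then \eqref{push} gives
\[
\frac1m\sum_{\tilde u\sim u}Z_{u\tilde u}\ge K^2-O(K)-(\sqrt2+o(1))K\rho .
\]
By \eqref{prob}, the complementary event has probability $o(1/T)$ and contributes $o(1)$ to the
expectation. Taking expectations proves \eqref{goal}.

Finally, $\frac1{L\lambda}=\frac1{2b}\bigl(\frac1\mu-\frac1L\bigr)$. By \eqref{params}, \eqref{Kasym} and \eqref{goal},
\[
\sigma\rho\ge\frac{1-o(1)}{b(1+\zeta)}\cdot\frac{\zeta}{-\ln(1-\zeta)}
\cdot\Bigl(\frac1\mu-\frac1L\Bigr)\frac\Delta2\ln\Lambda .
\]
The factor depending on $\zeta$ tends to $1$ as $\zeta\to0$. Choosing first $\zeta$ and then $\Delta$ small enough
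proves the theorem. \qed

\section{Conclusion}

For convex smooth functions with the PL-condition in high dimension, gradient noise causes an
unavoidable displacement of the output of size $(1/\mu-1/L+o(1))\Delta\ln(1/\Delta)$. The stopping rule of
\cite{SKP} achieves the correct order. Its constant can be reduced by the factor
$(\kappa-1)\ln\frac\kappa{\kappa-1}$, and no further.

Three questions are left open. The logarithm is absent in fixed dimension and has its full
coefficient for $n\ge\Lambda^5$, but we do not locate the transition between $n\approx\ln^2\Lambda$ and
polynomial $n$. We do not determine the second term of the asymptotics. Our lower bound also does not
cover methods that use inexact function values, such as the adaptive method of \cite{SKP}.

\begin{thebibliography}{99}

\bibitem{Ahn} Ahn, K., Jain, P., Ji, Z., Kale, S., Netrapalli, P., Shamir, G.I.:
Reproducibility in optimization: theoretical framework and limits. NeurIPS (2022). arXiv:2202.04598

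\bibitem{Ball} Ball, K.: Markov chains, Riesz transforms and Lipschitz maps.
Geom. Funct. Anal. \textbf{2}, 137--172 (1992)

\bibitem{CP} Charles, Z., Papailiopoulos, D.: Stability and generalization of learning algorithms that
converge to global optima. ICML (2018). arXiv:1710.08402

\bibitem{CCSW} Chen, Y., Chewi, S., Salim, A., Wibisono, A.: Improved analysis for a proximal algorithm
for sampling. COLT (2022)

\bibitem{Emelin} Emelin, I.V., Krasnosel'skii, M.A.: The stopping rule in iterative procedures of solving
ill-posed problems. Avtomatika i Telemekhanika, no.~12 (1978). In Russian

\bibitem{Exact} Exact worst-case rates for (proximal) gradient descent under a Polyak--\L{}ojasiewicz
inequality. Preprint, arXiv:2612.26582 (2026)

\bibitem{SAM} Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B.: Sharpness-aware minimization for
efficiently improving generalization. ICLR (2021)

\bibitem{Haagerup} Haagerup, U.: An example of a non nuclear $C^*$-algebra, which has the metric
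approximation property. Invent. Math. \textbf{50}, 279--293 (1979)

\bibitem{HRS} Hardt, M., Recht, B., Singer, Y.: Train faster, generalize better: stability of stochastic
gradient descent. ICML (2016)

\bibitem{JL} Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space.
Contemp. Math. \textbf{26}, 189--206 (1984)

\bibitem{Karimi} Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient
methods under the Polyak--\L{}ojasiewicz condition. ECML PKDD (2016)

\bibitem{LL} Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces.
Israel J. Math. \textbf{55}, 257--266 (1986)

\bibitem{Moreau} Moreau, J.-J.: Proximit\'e et dualit\'e dans un espace hilbertien.
Bull. Soc. Math. France \textbf{93}, 273--299 (1965)

\bibitem{Nesterov} Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer (2004)

\bibitem{Polyak} Polyak, B.T.: Gradient methods for the minimisation of functionals.
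USSR Comput. Math. Math. Phys. \textbf{3}, 864--878 (1963)

\bibitem{PY} Przes\l{}awski, K., Yost, D.: Continuity properties of selectors and Michael's theorem.
Michigan Math. J. \textbf{36}, 113--134 (1989)

\bibitem{SKP} Stonyakin, F., Kuruzov, I., Polyak, B.: Stopping rules for gradient methods for non-convex
problems with additive noise in gradient. arXiv:2205.07544 (2022)

\bibitem{Wainwright} Wainwright, M.J.: High-Dimensional Statistics: A Non-Asymptotic Viewpoint.
Cambridge University Press (2019)

\bibitem{Zhang} Zhang, L., Yang, J., Karbasi, A., He, N.: Optimal guarantees for algorithmic reproducibility
and gradient complexity in convex optimization. NeurIPS (2023). arXiv:2310.17759

\end{thebibliography}

\appendix

\section{The proof of Lemma~\ref{lemDescent}}\label{appDescent}

Write $a_k,r_k,\Phi$ for the quantities associated with $t$, and use primes for those associated with $t'$.
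If $\Phi=0$, then $t=0$ almost surely and we take $t'=0$. Assume $\Phi>0$. The function
$\omega\mapsto(1-e^{-\omega t})/\omega$ is nonincreasing. Hence
\begin{equation}\label{mono}
r_0\ge r_1\ge\dots\ge r_m,\qquad K_kr_k\le\Phi .
\end{equation}
Conditionally on $t$, let $t'=(1-\zeta)t$ with probability $e^{-\omega_0t}$, and let $t'=0$ otherwise. Then
\begin{equation}\label{aprime}
1-a_k'=\E\bigl[e^{-\omega_0t}\bigl(1-e^{-(1-\zeta)\omega_kt}\bigr)\bigr].
\end{equation}

\emph{The decrease of $\Phi$.} For $k\ge1$ we have $(1-\zeta)\omega_k=\omega_{k-1}$, so \eqref{aprime} gives
$r_k'\le(1-\zeta)r_{k-1}$. For $k=0$, the inequalities
\[
e^{-s}\bigl(1-e^{-(1-\zeta)s}\bigr)\le(1-\zeta)se^{-s}\le(1-\zeta)(1-e^{-s})
\]
give $r_0'\le(1-\zeta)r_0$. By \eqref{slow},
\[
(\Phi')^2\le(1-\zeta)^2\Bigl((w_0^2+w_1^2)r_0^2+\sum_{k=2}^mw_k^2r_{k-1}^2\Bigr)
\le(1-\zeta)^2(1+\zeta^4)\Phi^2 .
\]
This implies the first assertion.

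\emph{The displacement.} Put $\delta_0=0$ and $\delta_k=a_{k-1}-a_k$ for $k\ge1$. From $t'\le t$ and \eqref{aprime},
\begin{equation}\label{split}
0\le a_k'-a_k\le\delta_k+\omega_0r_0 .
\end{equation}
Since $\omega_0r_0\le1$ and $w_0r_0\le\Phi$, estimate \eqref{csum} gives
\begin{equation}\label{toperr}
(\omega_0r_0)^2\sum_kc_k^2\le2w_0^2\,\omega_0r_0^2\le2w_0\Phi=\zeta^4\Phi .
\end{equation}

It remains to bound $\sum_kc_k^2\delta_k^2$. Put $\theta_k=\omega_k\Phi/K_k$. By \eqref{slow},
$\theta_{k-1}\le(1-\zeta/2)\theta_k$. By \eqref{mono}, for $k\ge1$,
\[
\delta_k=\omega_kr_k-\omega_{k-1}r_{k-1}\le\zeta\omega_kr_k\le\zeta\min\{1,\theta_k\}.
\]
Since $c_k^2\le2\zeta K_k/\omega_k=2\zeta\Phi/\theta_k$, it follows that
\[
c_k^2\delta_k^2\le2\zeta^3\Phi\min\{\theta_k,1/\theta_k\}.
\]
Summing two geometric series, we see that the indices with $\theta_k\notin[\zeta,1/\zeta]$ contribute at most
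$8\zeta^3\Phi$.

The remaining indices $k\ge1$, if there are any, form an interval $i<k\le j$ with
$j-i-1\le\frac4\zeta\ln\frac1\zeta\le\zeta^{-2}$. On this interval \eqref{slow} gives $K_{k-1}\le(1+\zeta)K_i$,
and so $w_k^2\le2\zeta(1+\zeta)K_i$. Moreover,
\[
\delta_k=\int_{\omega_{k-1}}^{\omega_k}\E[te^{-\omega t}]\,d\omega,
\]
where products such as $te^{-\omega t}$ are read as $0$ at $t=\infty$. The Cauchy--Schwarz inequality gives
\[
\frac{\delta_k^2}{\omega_k}\le\zeta\int_{\omega_{k-1}}^{\omega_k}\E[t^2e^{-2\omega t}]\,d\omega,
\qquad\text{and we have}\qquad
\int_{\omega_i}^\infty\E[t^2e^{-2\omega t}]\,d\omega=\frac12\E[te^{-2\omega_it}]\le\frac{r_i}2 .
\]
The interval therefore contributes at most $\zeta^2(1+\zeta)K_ir_i\le\zeta^2(1+\zeta)\Phi$. In total,
\[
\sum_kc_k^2\delta_k^2\le\zeta^2(1+9\zeta)\Phi .
\]
The second assertion follows from this bound, \eqref{split}, \eqref{toperr} and the triangle inequality,
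because $\sqrt{1+9\zeta}+\zeta\le1+6\zeta$. \qed

\section{The proof of Proposition~\ref{propSteiner}}\label{appSteiner}

Let $C\subset\R^n$ be a nonempty compact convex set with support function $h_C$, and let $\xi$ be a standard
Gaussian vector. The Steiner point $s(C)=\E[\xi\,h_C(\xi)]=\E\nabla h_C(\xi)$ belongs to $C$. Since
$|h_C(\xi)-h_{C'}(\xi)|\le\|\xi\|\,d_H(C,C')$ for the Hausdorff distance $d_H$, the Cauchy--Schwarz inequality gives
\[
\|s(C)-s(C')\|\le\sqrt n\,d_H(C,C').
\]

Put $R=\sqrt{2\Gamma/\mu}$, and let $\mathcal B$ be the closed ball of radius $2R$ about $x_0$. Let
$C_f=X_*\cap\mathcal B$. Let $C_g$ be the closed convex hull of the rational points $x\in\mathcal B$ with
$\|g(x)\|<2\Delta$. If $g$ is a $\Delta$-inexact gradient of $f$, then $C_f\subset C_g$ by continuity of $\nabla f$.

Conversely, take one of these rational points $x$. By \eqref{QG}, there are minimizers $x'$ and $x''$ with
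$\|x'-x\|\le r:=3\Delta/\mu$ and $\|x''-x_0\|\le R$. With $\theta=r/(R+r)$, the point $(1-\theta)x'+\theta x''$ lies in
$C_f$. Its distance from $x$ is at most $r+3R\theta\le4r$. Hence $d_H(C_f,C_g)\le12\Delta/\mu$.

It remains to take $S(f)=s(C_f)$ and $A(g)=s(C_g)$, with $A(g)=x_0$ if $C_g$ is empty. This method is
measurable, since $h_{C_g}$ is a supremum over countably many points. \qed

\end{document}
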